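# A Short Proof of the Optimal Consensus Weights in Symmetric, CCS & KCS Star Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Jafarizadeh and Jamalipour found the fastest averaging weights on a star with $n\ge2$ equal path branches by stratification and semidefinite programming. This paper proves their theorem with the triangle inequality and two Rayleigh quotients. In terms of the flows along the edges, their weights make the central node act as a reflection, and this one fact gives both the convergence rate and its optimality. The weights are also shown to be unique. The argument carries over to the Complete-Cored Symmetric (CCS) star with path branches. Under the original restriction on the number of central nodes, it also gives optimal weights for the *K*-Cored Symmetric (KCS) star with path branches.

*Index Terms*—Fastest distributed consensus, weight optimization, star networks.

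## I. INTRODUCTION

In consensus averaging, the nodes of a network approach the mean of their initial values by repeatedly taking weighted averages with their neighbors. Choosing the weights that make this happen most quickly is the Fastest Distributed Consensus (FDC) averaging problem [2]. It can be solved numerically on any graph, while closed forms are known for special families.

One such family is the symmetric star, in which $n\ge2$ paths of equal length meet at a central node. The main theorem of Jafarizadeh and Jamalipour [1] says that the optimal weight is $2/(n+2)$ on the central edges and $1/2$ elsewhere, and it determines the resulting rate. Their proof reduces the weights by symmetry, block diagonalizes the weight matrix and applies Cauchy interlacing. It then sets up a semidefinite program and its dual, and solves the complementary slackness conditions by induction.

Here we prove the full theorem by following the amounts exchanged along the edges, which we call flows. Away from the center, each flow is replaced by the mean of the two adjacent flows. At the center, the vector of flows is reflected before it is averaged with the next one. A reflection preserves length, and this bounds all eigenvalues at once. A reflection also has eigenvalues $+1$ and $-1$, and these supply two test vectors showing that no other weights do better.

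The proof uses none of the tools listed above, and it gives uniqueness in two more lines. Changing only the central step proves the CCS and KCS results for path branches, whose proofs are omitted in [1]. The KCS result carries the same restriction on the number of central nodes as in [1]. The further comments in [1, Sections IV-D and IV-E] on branches other than paths are not part of the theorem proved there, and we do not treat them.

Section II discusses earlier work and Section III fixes the problem. The results are stated in Section IV and proved in Section V. Section VI concludes.

## II. RELATED WORK

Xiao and Boyd [2] expressed the FDC problem as a semidefinite program, and Boyd, Diaconis and Xiao [3] did so for the fastest mixing Markov chain. Reduction by symmetry is developed in [4]. Boyd, Diaconis, Sun and Xiao [5] proved with an explicit dual certificate that probability $1/2$ is optimal on a path, which is the shape of a star with two branches. Fill and Kahn [6] treated the path by comparison inequalities.

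The method of [1] has been applied to branches of an arbitrary network [7] and to stars with unequal branches [8]. In [9] it is applied to reversible chains on symmetric and CCS stars, among other graphs. These works all proceed through semidefinite programming and complementary slackness.

Several of our ingredients come from earlier work.

- Lemma 1 is weak duality written out directly, in the spirit of [5]. Its hypothesis is the dual constraint [1, (19)], imposed on the whole graph.
- The sine sequence of Section V-B and its alternating version appear in [1, (30)], where the coordinates play the role of our flows.
- Bounding eigenvalues by comparison with a positive vector goes back to Collatz [10].
- Forsythe and Straus [11] used a change of signs to pair extreme eigenvectors and prove a diagonal scaling optimal.

What we add is the reflection identity (8) and its use for both bounds on the unreduced network. No result of these papers is assumed below.

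## III. DISTRIBUTED CONSENSUS AVERAGING ALGORITHM

Let $G=(\mathcal V,\mathcal E)$ be a connected graph, and let $\mathbf 1$ denote an all-ones vector. A *weight matrix* is a real symmetric matrix $W$ with $W\mathbf 1=\mathbf 1$ and with $W_{uv}=0$ for distinct nonadjacent nodes $u,v$. It is determined by its edge weights, which may be any real numbers.

One step of the algorithm replaces the state $z$ by $Wz$. We allow complex states, and call a vector *balanced* if its entries sum to zero. The balanced states form an invariant subspace of $W$. The largest modulus of an eigenvalue on this subspace is the Second Largest Eigenvalue Modulus (SLEM). It is the worst-case factor by which one step multiplies the distance to consensus. The FDC problem is

$$\text{minimize}\quad \mathrm{SLEM}(W)=\big\|W-\mathbf 1\mathbf 1^T/|\mathcal V|\big\|\quad\text{over all weight matrices }W. \tag{1}$$

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm.

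## IV. MAIN RESULTS

In all three topologies, $n\ge2$ and $m\ge1$.

### A. Symmetric Star Topology

The symmetric star has a central node and $n$ tails. Each tail is a path on $m$ nodes whose first node is joined to the center.

**Theorem 1.** *On the symmetric star, problem (1) has exactly one solution. It has weight $2/(n+2)$ on the edges at the center and $1/2$ on all other edges. Its SLEM is $\cos\theta$, where $\theta$ is the smallest root in $(0,\pi)$ of*

$$(n-2)\cos\big((m-\tfrac12)\theta\big)=(n+2)\cos\big((m+\tfrac12)\theta\big). \tag{2}$$

**Remark 1.** The assumption $n\ge2$ is implicit in [1] and is needed. For $n=m=1$ the graph is a single edge, whose optimal weight is $1/2$.

### B. Complete Cored Symmetric (CCS) Star Topology

The CCS star is a complete graph on $n$ nodes, called the core, with a path of $m$ edges attached to each core node.

**Theorem 2.** *On the CCS star, problem (1) has exactly one solution. It has weight $1/n$ on the core edges and $1/2$ on all other edges. Its SLEM is $\cos\big(\pi/(2m+2)\big)$.*

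### C. K-Cored Symmetric (KCS) Star Topology

The KCS star has $n$ tails of $m$ nodes and $k\ge1$ mutually nonadjacent central nodes. Each central node is joined to the first node of every tail.

**Theorem 3.** *Let $\theta$ be the smallest root in $(0,\pi)$ of*

$$(n-2k)\cos\big((m-\tfrac12)\theta\big)=(n+2k)\cos\big((m+\tfrac12)\theta\big), \tag{3}$$

*and assume $(2k-n)/(2k+n)\le\cos\theta$. Then weight $2/(n+2k)$ on the edges at the central nodes and $1/2$ on all other edges solves (1) on the KCS star. The SLEM is $\cos\theta$.*

**Remark 2.** The assumption on $k$ is that of [1, Remark 2]. By the calculation in Section V-B, equation (3) is equivalent to

$$\big((n+2k)\cos\theta-n\big)\sin(m\theta)=2k\sin\big((m-1)\theta\big).$$

This is [1, (11)] when the $m$ in that formula is read as the number of edges inside a tail, which is $m-1$ here. For $(m,n,k)=(3,3,2)$ it gives $\cos\theta\approx0.893816$, in agreement with [1, Table 2].

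## V. PROOF OF MAIN RESULTS

Subsections A–D prove Theorem 1, and Subsections E and F make the changes needed for the other cores. In each case $\hat W$ is the weight matrix named in the theorem. A prime marks the value of a quantity after the step $z'=\hat Wz$. We write $J$ for the $n\times n$ all-ones matrix.

### A. Flows on the Symmetric Star

For a state $z$ and $1\le j\le m$, let $z_j\in\mathbb C^n$ list the values at distance $j$ from the center, one for each tail. Let $z_0\in\mathbb C^n$ repeat the central value $n$ times. Put $p=2/(n+2)$ and define the *flows*

$$\varphi_1=p\,(z_1-z_0),\qquad \varphi_j=\tfrac12(z_j-z_{j-1})\quad(2\le j\le m),\qquad \varphi_{m+1}=0. \tag{4}$$

Since the graph is a tree, each choice of $\varphi_1,\dots,\varphi_m$ comes from exactly one balanced state. One step of the algorithm reads

$$z_0'=z_0+J\varphi_1, \tag{5}$$

$$z_j'=z_j-\varphi_j+\varphi_{j+1}\qquad(1\le j\le m). \tag{6}$$

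Substituting into (4) gives

$$\varphi_j'=\tfrac12(\varphi_{j-1}+\varphi_{j+1})\qquad(2\le j\le m) \tag{7}$$

and $\varphi_1'=\varphi_1+p(\varphi_2-\varphi_1-J\varphi_1)$. Because $p=2(1-p)/n$, the last equation is

$$\varphi_1'=(1-p)\,R\varphi_1+p\,\varphi_2,\qquad R=I-\tfrac2nJ. \tag{8}$$

The matrix $R$ is a reflection: it fixes the balanced vectors and sends $\mathbf 1$ to $-\mathbf 1$. In particular it preserves length.

### B. A Positive Sine Sequence

We do this calculation for equation (3), with $p=2k/(n+2k)$. Theorem 1 needs only $k=1$, where (3) is (2).

The right side of (3) minus the left side equals

$$4k\cos(m\theta)\cos(\theta/2)-2n\sin(m\theta)\sin(\theta/2).$$

This is positive at $0$ and negative at $\pi/(2m)$, so the smallest positive root satisfies $\theta<\pi/(2m)$. Put

$$s=\cos\theta,\qquad f_j=\sin\big((m+1-j)\theta\big)\quad(0\le j\le m+1).$$

Then $s,f_1,\dots,f_m$ are positive, $f_{m+1}=0$, and

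$$s f_j=\tfrac12(f_{j-1}+f_{j+1})\qquad(1\le j\le m). \tag{9}$$

Multiplying (3) by $2\sin(\theta/2)$ turns it into $(n-2k)(f_1-f_2)=(n+2k)(f_0-f_1)$. With $f_0=2sf_1-f_2$, this becomes

$$s f_1=(1-p)f_1+p f_2. \tag{10}$$

### C. Convergence Rate

Take a balanced eigenvector of $\hat W$ with eigenvalue $\lambda$. Its flows are not all zero, so we can scale it to have $\|\varphi_j\|\le f_j$ for all $1\le j\le m$, with equality at some index $i$. Apply the triangle inequality to (7) or (8), and compare with (9) or (10). Since $R$ preserves length,

$$|\lambda|f_i=\|\varphi_i'\|\le s f_i .$$

Hence $\mathrm{SLEM}(\hat W)\le s$.

### D. Optimality of the Weights

The following lemma holds on any graph.

**Lemma 1.** *Let $x,y$ be nonzero balanced states with $\hat Wx=sx$ and $\hat Wy=-sy$. Suppose that $|x_u-x_v|=|y_u-y_v|$ on every edge $\{u,v\}$. Then every weight matrix $W$ has $\mathrm{SLEM}(W)\ge s$, and equality implies $Wx=sx$.*

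*Proof.* For every state $z$,

$$z^*Wz=\|z\|^2-\sum_{\{u,v\}\in\mathcal E}W_{uv}|z_u-z_v|^2.$$

So $x^*Wx-y^*Wy$ does not depend on $W$. Evaluating it at $\hat W$ gives

$$s\big(\|x\|^2+\|y\|^2\big)=x^*Wx-y^*Wy\le \mathrm{SLEM}(W)\big(\|x\|^2+\|y\|^2\big).$$

If $\mathrm{SLEM}(W)=s$, this forces $x^*(sI-W)x=0$. As $sI-W$ is then positive semidefinite on the balanced states, $Wx=sx$. ∎

Let $c\in\mathbb C^n$ list the $n$-th roots of unity. Its entries have modulus one, and it is balanced because $n\ge2$. Define balanced states $x$ and $y$ by their flows:

$$x:\ \ \varphi_j=f_j\,c,\qquad\qquad y:\ \ \varphi_j=(-1)^jf_j\,\mathbf 1. \tag{11}$$

Since $Rc=c$ and $R\mathbf 1=-\mathbf 1$, equations (7)–(10) show that one step multiplies these flows by $s$ and $-s$, respectively. Thus $\hat Wx=sx$ and $\hat Wy=-sy$. On each edge the two flows have the same modulus $f_j$, so Lemma 1 applies. Together with Subsection C, it shows that $\hat W$ is optimal and has SLEM $s$.

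If $W$ is also optimal, Lemma 1 gives $(W-\hat W)x=0$, that is,

$$\sum_{v:\{u,v\}\in\mathcal E}(W_{uv}-\hat W_{uv})(x_v-x_u)=0\qquad\text{at every node }u. \tag{12}$$

All the differences $x_v-x_u$ here are nonzero, so applying (12) from the free end of each tail inward gives $W_{uv}=\hat W_{uv}$ one edge at a time. This proves Theorem 1. ∎

### E. CCS Star Topology

Let $z_0$ list the core values and $z_j$ the values at distance $j$ from the core. Let $P=I-J/n$, the orthogonal projection onto the balanced vectors. Define

$$\varphi_0=Pz_0,\qquad \varphi_j=\tfrac12(z_j-z_{j-1})\quad(1\le j\le m),\qquad\varphi_{m+1}=0.$$

Each choice of flows with $\varphi_0$ balanced comes from exactly one balanced state. Equation (6) now holds for $0\le j\le m$. Therefore (7) holds for $1\le j\le m$, and

$$\varphi_0'=P\varphi_1.$$

Take $\theta=\pi/(2m+2)$, $s=\cos\theta$ and $f_j=\cos(j\theta)$. Then $f_0,\dots,f_m$ are positive, $f_{m+1}=0$, equation (9) holds, and $sf_0=f_1$. Since $P$ does not increase length, the argument of Subsection C, over $0\le j\le m$, gives $\mathrm{SLEM}(\hat W)\le s$.

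For any nonzero balanced $c\in\mathbb C^n$, let $x$ and $y$ be the balanced states with flows $f_jc$ and $(-1)^jf_jc$. They are eigenvectors for $s$ and $-s$. Their differences agree on the core edges, because both have $\varphi_0=c$, and agree up to sign on the tails. By Lemma 1, $\hat W$ is optimal with SLEM $s$.

If $W$ is also optimal, then (12) holds for every such $c$. Choosing $c$ with no zero entry shows, as before, that $W$ and $\hat W$ agree on the tails. So $W-\hat W$ is supported on the core. There it annihilates $\mathbf 1$ and every balanced $c$, and hence it is zero. This proves Theorem 2. ∎

### F. KCS Star Topology

Let $z_0$ repeat the mean of the $k$ central values, and let $\delta\in\mathbb C^k$ list their deviations from that mean. Define the flows by (4) with $p=2k/(n+2k)$, and take $s$ and $f_j$ from Subsection B. Each choice of flows and of a balanced $\delta$ comes from exactly one balanced state.

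Equation (6) is unchanged, and (5) is replaced by

$$z_0'=z_0+\tfrac1kJ\varphi_1,\qquad \delta'=r\delta,\qquad r=\frac{2k-n}{2k+n}.$$

Since $p/k=2(1-p)/n$, equations (7) and (8) still hold.

A balanced eigenvector with a nonzero flow has $|\lambda|\le s$ by Subsection C. Any other balanced eigenvector has $\delta\ne0$, so $\lambda=r$. We have $r\le s$ by assumption, and $-r<n/(n+2k)=1-p\le s$ by (10). Hence $\mathrm{SLEM}(\hat W)\le s$.

Finally, the states with flows (11) and $\delta=0$ satisfy the hypotheses of Lemma 1. This proves Theorem 3. ∎

## VI. CONCLUSION

On a symmetric star with $n\ge2$ path branches, the weight $2/(n+2)$ makes the central node reflect the flows. The length-preserving property of the reflection bounds the SLEM, and its two eigenvalues show that the bound cannot be improved. This recovers the main theorem of [1], with uniqueness among all real edge weights. A projection replaces the reflection for the CCS star. For the KCS star one extra eigenvalue appears, which accounts for the restriction on the number of central nodes.
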